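\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf Confidence intervals for the Hurst parameter of a fractional Brownian motion
based on a selected or heavily corrupted sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional Brownian motion with unknown level and scale, and with Hurst parameter in a known
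interval $[H_-,H_+]\subset(0,1)$, is sampled at $n$ equispaced times. An adversary who sees the
whole path either reveals only $k$ of the observations, with their times, or replaces $(n-k)/2$ of
them by arbitrary values. We study the minimax length of finite-sample confidence intervals for
the Hurst parameter in both problems. If $n^{1-H_-+\beta}\le k\le n/2$ for a fixed $\beta>0$, it is
of order $\log(n/k)/\log^2n$. If $k=n^{\gamma+o(1)}$ with $0<\gamma<1-H_-$, it converges to
$\min\{H_+-H_-,(1-H_--\gamma)/\gamma\}$. This threshold comes from a result on couplings. Two
sampled fractional Brownian motions with fixed parameters $H<H'$ can be made to coincide, up to an
additive constant, at $n^{(1-H)/(1-H+H')+o(1)}$ times, and this exponent is optimal.
No efficient algorithm for the intervals is claimed.
\end{abstract}

\tableofcontents

\section{Introduction}

The standard fractional Brownian motion (fBm) $B_H$ of \cite{MV68} is the centered Gaussian process
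with $B_H(0)=0$ and $\EE(B_H(t)-B_H(s))^2=|t-s|^{2H}$. Its Hurst parameter $H\in(0,1)$ governs the
roughness of its paths and the memory of its increments. We consider the sample
\begin{equation}\label{eq:model}
X_t=\mu+C\,B_H(t/n),\qquad t=0,\dots,n-1,
\end{equation}
where $\mu\in\RR$, $C>0$ and $H\in\HH:=[H_-,H_+]$ are unknown, and $0<H_-<H_+<1$ are given.

Non-asymptotic confidence intervals for $H$ were introduced by \cite{BNP09}. Using dilated filters,
\cite{BC09} obtained intervals valid for all $H\in(0,1)$, with length of order $1/(\sqrt n\log n)$
when $C$ is known and $1/\sqrt n$ when it is not. These intervals rest on quadratic variations, so
one wrong observation can move them anywhere. Quantiles and trimmed means have been proposed as
robust substitutes, and studied through limit theorems and simulations, see \cite{Coe08} and
\cite{AC10}.

This paper asks how much of the sample has to be trusted for a finite-sample statement on $H$ to
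remain possible. We use two observation schemes.
\begin{itemize}
\item {\bf Selection.} One observes a set $A\subset\{0,\dots,n-1\}$ with $|A|\ge k$ and the values
$(X_t)_{t\in A}$.
\item {\bf Corruption.} One observes $Y\in\RR^n$ with $\#\{t:Y_t\ne X_t\}\le m$. We put $k=n-2m$.
\end{itemize}
The set $A$ and the vector $Y$ may depend in any way on the whole path and on additional
randomness. We call such a rule a \emph{mechanism}. Selection is the worst case of preferential
sampling \citep{DMS10}, and corruption is the replacement model of \cite{DH83}. An interval is
\emph{honest} if it contains $H$ with probability at least $1-\alpha$ for all $(H,C,\mu)$ and all
mechanisms. Let $L_n(k)$ be the infimum of the numbers $\ell$ for which some honest interval always
has length at most $\ell$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1/2)$. The following holds in each of the two schemes.
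\begin{enumerate}
\item For every $\beta>0$ there are $c,K>0$, depending only on $\alpha,\beta,\HH$, such that
$$
c\,\frac{\log(n/k)}{\log^2n}\le L_n(k)\le K\,\frac{\log(n/k)}{\log^2n}
\qquad\text{whenever } n^{1-H_-+\beta}\le k\le n/2 .
$$
\item If $n\to\infty$ and $\log k/\log n\to\gamma\in(0,1]$, then
$$
L_n(k)\longrightarrow\min\Big\{H_+-H_-,\ \frac{(1-H_--\gamma)_+}{\gamma}\Big\}.
$$
\end{enumerate}
Both statements remain true if $C$ is known.
\end{theorem}

Some comments are in order. For independent Gaussian data, a fixed proportion of outliers already
rules out consistency \citep{Hub64}. The role of the margin $n-2m$ near the breakdown point is
studied in that setting by \cite{PN26}. For an fBm, the length is still of order $1/\log n$ when the
adversary withholds all but $n^\gamma$ observations, or corrupts $(n-n^\gamma)/2$ of them, for any
$\gamma\in(1-H_-,1)$. For $\gamma<1-H_-$, the parameter is only partially identified, and
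Theorem~\ref{thm:main} gives the exact limiting width. To our knowledge, neither regime has been
described before.

The threshold is explained by the following result. For $x,y\in\RR^n$ and $H<H'$, put
$$
\ag(x,y)=\max_{z\in\RR}\#\{t:x_t+z=y_t\},\qquad \gamma(H,H')=\frac{1-H}{1-H+H'} .
$$

\begin{theorem}\label{thm:agree}
Fix $0<H<H'<1$, and let $X,X'$ be samples \eqref{eq:model} with parameters $(H,C)$ and $(H',C')$.
\begin{enumerate}
\item If $\gamma>\gamma(H,H')$, then $\PP(\ag(X,X')\ge n^\gamma)\to0$, uniformly in $C$, $C'$ and
the coupling of $X$ and $X'$.
\item If $\gamma<\gamma(H,H')$ and $C=C'$, there are couplings for which
$\PP(\ag(X,X')\ge n^\gamma)\to1$.
\end{enumerate}
\end{theorem}

The closest earlier result is due to \cite{ABMP}. Almost surely, $B_H$ is not H\"older continuous of
an order larger than $H$ on any set of upper Minkowski dimension larger than $1-H$. Our exponent
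tends to $1-H$ as $H'\downarrow H$. As $H\downarrow0$, it tends to $1/(1+H')$, which is the exponent
for the number of independent uniform points that lie on one H\"older graph \citep{ADHT05}.

The proofs have three main ingredients.
\begin{itemize}
\item We build a functional of $N$ observations whose sensitivity to the scale is of order $\log N$,
although its Lipschitz constant for a truncated $\ell^1$ distance stays bounded. It is obtained by
iterating the dilation used in \cite{BC09}.
\item We prove that, along every branch of a tree of intervals, an fBm is regular at most levels.
We then decompose over the levels the entropy of the set where two paths coincide. Counting visits
to a thin strip scale after scale is an idea of \cite{ABMP}, and entropy decompositions along trees
are familiar in fractal geometry \citep{HS12}. The branch estimate removes the logarithmic loss at
each scale, which is needed for the sharp rate.
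\item We construct two couplings that match the upper bounds, one for close Hurst parameters and
one for distant ones.
\end{itemize}

Section~\ref{sec:conc} contains the Gaussian inequalities. They are applied to dilated variations in
Section~\ref{sec:appl}. The intervals are defined and bounded in Section~\ref{sec:IC}.
Section~\ref{sec:lower} gives the lower bounds and a discussion. The scale functional is constructed
in Appendix~\ref{sec:app}.

\section{Concentration inequalities}\label{sec:conc}

Put $\omega=\min(H_-,1-H_+)$. All Hurst parameters belong to $\HH$. Unless otherwise stated, $c$ and
$K$ are positive constants that depend only on $\HH$ and may change from line to line. A function
or a set is \emph{invariant} if it is unaffected by adding the same constant to all coordinates.

A \emph{contrast} is a finitely supported signed measure $\nu$ on $\RR$ of total mass zero. We write
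$\nu(g)=\int g\,d\nu$ and
\begin{equation}\label{eq:spec}
\|\nu\|^2:=\Var\nu(B_H)=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}
\int_\RR|\widehat\nu(\xi)|^2|\xi|^{-1-2H}d\xi .
\end{equation}

\begin{lemma}\label{lem:CM}
Let $\nu$ be a contrast.
\begin{enumerate}
\item If $G,G''\in L^2(\RR)$ and $r>0$, then
$|\nu(G(\cdot/r))|\le Kr^{-H}(\|G\|_2+\|G''\|_2)\|\nu\|$.
\item If $\nu$ is supported in an interval of length $N$ on which $g$ is $C^2$, then
$|\nu(g)|\le KN^{-H}(N\|g'\|_\infty+N^2\|g''\|_\infty)\|\nu\|$.
\item If $\nu$ is supported in $\ZZ$, then $\sum_t\nu(\{t\})^2\le K\|\nu\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By self-similarity we may take $r=N=1$. Item 1 follows from Fourier inversion, the Cauchy--Schwarz
inequality and $|\xi|^{1+2H}\le1+\xi^4$. For item 2, subtract a constant so that $g$ vanishes
somewhere, extend it to a compactly supported $C^2$ function with comparable bounds, and use
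item~1. For item 3, restrict \eqref{eq:spec} to $[-\pi,\pi]$ and use Parseval's identity.
\end{proof}

Centered jointly Gaussian vectors $Z_1,\dots,Z_U$ are called \emph{$\kappa$-decoupled} if
$\Var\sum_u\langle v_u,Z_u\rangle\le\kappa\sum_u\Var\langle v_u,Z_u\rangle$ for all
$v_1,\dots,v_U$. In this case, Theorem~1(i) of \cite{CDP15} states that, for nonnegative measurable
functions $g_u$,
\begin{equation}\label{eq:CDP}
\EE\prod_ug_u(Z_u)\le\prod_u\big(\EE\, g_u(Z_u)^\kappa\big)^{1/\kappa}.
\end{equation}
If $\rho_{uv}$ bounds the absolute correlations between linear forms in $Z_u$ and in $Z_v$, one may
take $\kappa=\max_u\sum_v\rho_{uv}$. This constant plays the role of the $\ell^1$-norm of the
correlation function in \cite{BC09}. We use \eqref{eq:CDP} along time and across scales.

\begin{proposition}\label{prop:dec}
\begin{enumerate}
\item Let $I_1,\dots,I_U$ be consecutive intervals of $N$ integers. Let $g:\RR^N\to\RR$ be measurable
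and invariant, with values in an interval of length $L$. Then, for $\tau>0$,
$$
\PP\Big(\Big|\frac1U\sum_ug(B_H|_{I_u})-\EE g(B_H|_{I_1})\Big|>\tau\Big)
\le2\exp(-cU^\omega\tau^2/L^2).
$$
\item Let $b\ge2$ be an integer. For $0\le j<J$, let $Z_j$ be the vector of increments of $B_H$ along
an arithmetic progression with $b$ terms and step $b^j$. Then the $Z_j$ are $\kappa$-decoupled for
some $\kappa\ge1$ depending only on $\HH$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $\nu,\nu'$ be contrasts on $I_u,I_v$ with $|u-v|\ge2$. The covariance of $\nu(B_H)$ and
$\nu'(B_H)$ is $-\frac12\iint|s-t|^{2H}\nu(ds)\nu'(dt)$. By Lemma~\ref{lem:CM}.2, applied in each
variable, its modulus is at most $K|u-v|^{2H-2}\|\nu\|\|\nu'\|$. Hence the vectors of increments on
the $I_u$ are $\kappa$-decoupled with $\kappa\le KU^{1-\omega}$. By \eqref{eq:CDP} and Hoeffding's
lemma, the Laplace transform of the centered sum at $s$ is at most $\exp(U\kappa s^2L^2/8)$.
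Chernoff's bound concludes.

2. Let $\nu_j$ be a contrast on the $j$th progression, and let $T\ge1$. The function
$|\widehat\nu_j|$ has period $2\pi/b^j$. Comparing each period with the central one shows that the
frequencies $|\xi|>T/b^j$ contribute at most $KT^{-2H}\|\nu_j\|^2$ to \eqref{eq:spec}. Next,
Lemma~\ref{lem:CM}.2 gives $|\widehat\nu_j(\xi)|\le Kb^{(j+1)(1-H)}|\xi|\,\|\nu_j\|$ for
$|\xi|\le b^{-j-1}$. So the frequencies $|\xi|\le1/(Tb^{j+1})$ contribute at most
$KT^{2H-2}\|\nu_j\|^2$. For $j<j'$ take $T=b^{(j'-j-1)/2}$, so that $T/b^{j'}=1/(Tb^{j+1})$.
Splitting the covariance at this frequency gives $\rho_{jj'}\le KT^{-\omega}$. These bounds are
summable uniformly in $b\ge2$.
\end{proof}

Write $\osc$ for the difference between the maximum and the minimum. Dudley's bound and the
Borell--TIS inequality give
\begin{equation}\label{eq:osc}
\PP\big(\osc_{[0,r]}B_H>sr^H\big)\le Ke^{-cs^2},\qquad r,s>0 .
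\end{equation}
The next lemma is a variant of the estimates of \citet[Section 6]{ABMP}.

\begin{lemma}\label{lem:occ}
Let $N,p\ge1$ be integers, $w>0$ and $V\ge p+1$. The probability that some interval of length $w$
contains at least $V$ of the values $B_H(0),\dots,B_H(N-1)$ is at most $N(KpwN^{1-H}/V)^p$.
\end{lemma}

\begin{proof}
By the moving average representation of \cite{MV68}, the conditional variance of $B_H(t)$ given the
path up to time $s<t$ is at least $c(t-s)^{2H}$. Count the tuples $t_0<\dots<t_p$ with
$|B_H(t_i)-B_H(t_{i-1})|\le w$ for all $i$. By successive conditioning, their expected number is at
most $N(Kw\sum_{s\le N}s^{-H})^p\le N(KwN^{1-H})^p$. On the event in question there are at least
$\binom{\lceil V\rceil}{p+1}\ge(V/2p)^p$ of them.
\end{proof}

\section{Applications to dilated variations of fractional Brownian motion}\label{sec:appl}

\subsection{Notation}

Put $\sigma=\log C-H\log n$ and $\theta=(\sigma,H)$. Up to a constant, \eqref{eq:model} has the law
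$\PP_\theta$ of $(e^\sigma B_H(t))_t$ at integer times, which we call \emph{sites}. An increment over
a time $r$ has standard deviation
$$
a_\theta(r)=e^\sigma r^H .
$$
It is convenient to continue the path, unobserved, to the sites $0,\dots,2n-1$. On $\RR^N$ we use
the distance
$$
d(x,y)=\frac1N\sum_t\min(1,|x_t-y_t|).
$$
Let $f_*(x_0,x_1)=\min(1,|x_1-x_0|)$. This function is $2$-Lipschitz for $d$. Its mean
$\chi(\sigma)=\EE_\theta f_*$ does not depend on $H$, and $\chi$ is a smooth bijection from $\RR$
onto $(0,1)$ with $\chi'>0$.

\subsection{A scale functional with logarithmic sensitivity}

\begin{proposition}\label{prop:f}
There are constants $L\ge2$, $c_0,K_0>0$ and integers $2=N_0<N_1<\cdots$, with
$2^r\log2\le\log N_r\le K2^r$, all depending only on $\HH$, such that the following holds. For every
integer $r\ge0$ and every $H_0\in\HH$ there is an invariant function $f_{r,H_0}:\RR^{N_r}\to\RR$,
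$L$-Lipschitz for $d$, whose mean $F(\sigma,H)=\EE_{(\sigma,H)}f_{r,H_0}$ satisfies
$$
\partial_\sigma F\ge c_02^r,\qquad|\partial_HF|\le K_02^r\log N_r
$$
on the convex set $\Theta=\{(\sigma,H)\in\RR\times\HH:|\sigma|+|H-H_0|\log N_r\le2^{-r}\}$.
\end{proposition}

The proof is in Appendix~\ref{sec:app}. It adds a functional to a strongly dilated copy of itself,
which doubles the sensitivity. The Lipschitz constant hardly grows, because a perturbation of a
regular path can affect only one of the two terms substantially at any given place.

\subsection{Regular paths}

Fix $\eta\in(0,1)$ and an integer $b$ with $8\le b\le n$. Let $J=\lfloor\log n/\log b\rfloor$ and
$M=\lfloor b^{1/3}\rfloor$. A \emph{$j$-cell} is a set $[ib^j,(i+1)b^j)\cap\ZZ$ with $i\in\ZZ$, and
$\pi_jt$ is the first site of the $j$-cell containing $t$. We only use the cells with $j\le J$ that
lie in a $J$-cell meeting $[0,n)$. They are contained in $[0,2n)$. A $(j+1)$-cell has $b$
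\emph{children}, which are $j$-cells. The values of a path at their first sites form a vector of
$\RR^b$, called a \emph{skeleton of level $j$}.

Let $f:\RR^N\to\RR$ with $N\le M$. Cut the beginning of $\{0,\dots,b-1\}$ into
$\lfloor b/(MN)\rfloor\ge M$ segments of length $MN$, and cut each segment into $M$ progressions of
step $M$. For $z\in\RR^b$, let $T_f(z)$ be the average of $f$ over the restrictions of $z$ to these
progressions. They cover at least half of the indices, so
\begin{equation}\label{eq:stab}
|T_f(z)-T_f(z')|\le2L\,d(z,z')\qquad\text{if $f$ is $L$-Lipschitz.}
\end{equation}
Put $s_j(\theta)=\log a_\theta(b^jM)$. If $z$ is a skeleton of level $j$ and $f$ is invariant,
self-similarity gives
\begin{equation}\label{eq:mean}
\EE_\theta T_f(e^{-s}z)=\EE_{(s_j(\theta)-s,\,H)}f .
\end{equation}

Fix a $1/b$-net of $\HH$ with at most $b+1$ points. A skeleton $z$ of level $j$ is
\emph{$\theta$-regular} if the following conditions hold.
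\begin{itemize}
\item[(a)] $\osc z\le a_\theta(b^{j+1})\log b$.
\item[(b)] No interval of length $6a_\theta(b^j)\log b$ contains more than $b^{1-H+\eta}$ coordinates
of $z$.
\item[(c)] $T_f(e^{-s}z)$ is within $\eta$ of the mean \eqref{eq:mean} in two cases. The first is
$f=f_*$ and $s\in\RR$. The second is $f=f_{r,H_0}$ with $N_r\le M$ and $H_0$ in the net, and
$s\in b^{-1}\ZZ$ with $|s-s_j(\theta)|\le1$.
\end{itemize}
Given a path $x\in\RR^{2n}$, a pair $(t,j)$ with $0\le t<n$ and $0\le j<J$ is \emph{$\theta$-regular}
if the $(j+1)$-cell containing $t$ has a $\theta$-regular skeleton and
\begin{equation}\label{eq:branch}
|x_t-x_{\pi_jt}|\le a_\theta(b^j)\log b .
\end{equation}
Finally, let $G_\theta=G_\theta(\eta,b)$ be the invariant set of paths $x\in\RR^{2n}$ such that:
\begin{itemize}
\item[(G1)] for every $t<n$, the pair $(t,j)$ is $\theta$-regular for all but at most $\eta J$
levels $j$;
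\item[(G2)] on every $j$-cell, $\osc x\le a_\theta(b^j)\log n$, and no interval of length
$a_\theta(1)b^{j(H-1)}\log n$ contains more than $n^\eta$ of the values of $x$.
\end{itemize}

\begin{proposition}\label{prop:typ}
There are $b_0$ and $n_0$, depending only on $\eta$ and $\HH$, such that
$\PP_\theta(G_\theta)\ge1-2/n$ for all $\theta$, all $n\ge n_0$ and all $b_0\le b\le n$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on $\eta$. We first check that, for large $b$, a skeleton is
irregular with probability at most $q:=\exp(-c\log^2b)$. For (a), use \eqref{eq:osc}. For (b), use
Lemma~\ref{lem:occ} with $p=\lceil\log b\rceil$. For (c), apply Proposition~\ref{prop:dec}.1 in each
residue class modulo $M$. A given statistic then deviates by more than $\eta/2$ with probability at
most $2M\exp(-cM^\omega)$. The second case of (c) involves $O(b^2\log b)$ statistics. In the first
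case, the statistic is monotone in $s$ and lies in $[0,1]$. It therefore suffices to control
$O(1/\eta)$ values of $s$ whose means form an $\eta/2$-grid of $(0,1)$.

Fix $t$. The increments of the $J$ skeletons above $t$ are $\kappa$-decoupled by
Proposition~\ref{prop:dec}.2. By \eqref{eq:CDP} and a union bound over sets of levels, more than
$\eta J/2$ of these skeletons are irregular with probability at most $2^Jq^{\eta J/(2\kappa)}$.

Next, let $\zeta_j=(x_{\pi_jt}-x_{\pi_{j+1}t})/a_\theta(b^{j+1})$. It is an increment of the $j$th
skeleton and has variance at most $1$. So \eqref{eq:CDP} gives
$\EE_\theta\exp(\sum_j\zeta_j^2/(4\kappa))\le2^J$. Moreover,
$$
\frac{|x_t-x_{\pi_jt}|}{a_\theta(b^j)}\le\sum_{i<j}b^{-H(j-1-i)}|\zeta_i| .
$$
By Young's inequality, the squares of the left-hand sides sum to at most $K\sum_j\zeta_j^2$. Hence
\eqref{eq:branch} fails at more than $\eta J/2$ levels with probability at most
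$2^J\exp(-cJ\log^2b)$.

For large $b$, the two bounds add up to at most $b^{-4J}$. This is at most $n^{-2}$, since
$n<b^{J+1}\le b^{2J}$. Thus (G1) fails with probability at most $1/n$. There are at most $4n$ cells,
and each violates (G2) with probability at most $K\exp(-c\log^2n)$, by \eqref{eq:osc} and
Lemma~\ref{lem:occ} with $p=\lceil\log n\rceil$.
\end{proof}

\section{Confidence intervals of the Hurst parameter}\label{sec:IC}

In the selection scheme, a path $x\in\RR^{2n}$ is \emph{compatible} with the data if $x_t=X_t$ on $A$.
In the corruption scheme, it is compatible if it differs from $Y$ at no more than $m$ of the first
$n$ sites. In the spirit of minimum distance methods \citep{DL88}, let $\widehat I$ be the closed
convex hull of
\begin{equation}\label{eq:IC}
\{H\in\HH:\text{ for some $\sigma$, some path of $G_{(\sigma,H)}$ is compatible with the data}\}.
\end{equation}
If this set is empty, put $\widehat I=\{H_-\}$. The set \eqref{eq:IC} is defined by projecting a
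Borel set, so the endpoints of $\widehat I$ are universally measurable.

The true path is compatible. By Proposition~\ref{prop:typ}, $\widehat I$ therefore covers $H$ with
probability at least $1-2/n$ for every mechanism. In both schemes, two compatible paths coincide at
$k$ or more of the first $n$ sites. So the length of $\widehat I$ is controlled by a deterministic
comparison.

For the rest of this section, let $x\in G_\theta$ and $y\in G_{\theta'}$ coincide on a set
$A\subset\{0,\dots,n-1\}$ with $|A|=k\ge1$, and suppose that $\delta:=H'-H>0$. Let $S$ be uniform on
$A$ and let $\Ent$ denote Shannon entropy. Call $(t,j)$ \emph{regular} if it is $\theta$-regular for
$x$ and $\theta'$-regular for $y$. Put
$$
h_j=\Ent(\pi_jS\mid\pi_{j+1}S)\le\log b,\qquad e_j=\PP\big((S,j)\text{ is not regular}\big).
$$
The chain rule and (G1) give, for every $0\le j_0\le J$,
\begin{equation}\label{eq:chain}
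\log k=\Ent(\pi_JS)+\sum_{j_0\le j<J}h_j+\Ent(S\mid\pi_{j_0}S),\qquad\sum_{j<J}e_j\le2\eta J .
\end{equation}

\subsection{Small values of $k$}

\begin{proposition}\label{prop:poly}
If $b\ge2^{1/\eta}$, then
$$
\log k\le\big(\gamma(H,H')+5\eta\big)\log n+\frac{7\log b}{\delta}.
$$
\end{proposition}

\begin{proof}
Define $\rho>0$ by $a_\theta(r)/a_{\theta'}(r)=(\rho/r)^\delta$. Say that $x$ \emph{dominates} at
level $j$ if $a_\theta(b^j)\ge b\,a_{\theta'}(b^j)$, and define domination by $y$ symmetrically.
There are at most $2/\delta+1$ levels at which neither path dominates.

Suppose that $x$ dominates at level $j$, so that $a_{\theta'}(b^{j+1})\le a_\theta(b^j)$. Let
$t\in A$ with $(t,j)$ regular. Since $x_t=y_t$, condition (a) and \eqref{eq:branch} give
$$
|x_{\pi_jt}-y_{\pi_{j+1}t}|
\le|x_{\pi_jt}-x_t|+|y_t-y_{\pi_jt}|+|y_{\pi_jt}-y_{\pi_{j+1}t}|\le3a_\theta(b^j)\log b .
$$
By (b), once $\pi_{j+1}t$ is given, there are at most $b^{1-H+\eta}$ possible values of $\pi_jt$.
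Conditioning on whether $(S,j)$ is regular yields
\begin{equation}\label{eq:hj}
h_j\le\log2+(1-H+\eta+e_j)\log b .
\end{equation}
If $y$ dominates, the same bound holds with $H'$ in place of $H$.

We now show that the lowest levels carry almost no entropy. Put
$$
\bar\rho=\min(\max(\rho,1),n),\qquad\ell=\bar\rho^{\,\delta/(1+\delta)},\qquad
j_0=\lfloor\log\ell/\log b\rfloor .
$$
If $j_0\ge1$, then $\rho\ge\bar\rho$, and $N=b^{j_0}$ satisfies $N^{1+\delta}\le\rho^\delta$. Hence
$$
a_{\theta'}(N)=a_\theta(1)N^H(N/\rho)^\delta\le a_\theta(1)N^{H-1}.
$$
On a $j_0$-cell, the first part of (G2) for $y$ confines $y$ to an interval of length
$a_\theta(1)N^{H-1}\log n$. By the second part of (G2) for $x$, the cell contains at most $n^\eta$
points of $A$. Thus $\Ent(S\mid\pi_{j_0}S)\le\eta\log n$. This is also true if $j_0=0$.

The path $x$ can dominate only if $b^j<\bar\rho$, hence at no more than $\log_b(\bar\rho/\ell)+2$
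levels $j\ge j_0$. The path $y$ dominates at no more than $\log_b(n/\bar\rho)+1$ levels. Also
$\Ent(\pi_JS)\le\log b$ and $J\log2\le\eta\log n$. Inserting \eqref{eq:hj} in \eqref{eq:chain} gives
$$
\log k\le(1-H)\log(\bar\rho/\ell)+(1-H')\log(n/\bar\rho)+5\eta\log n+(5+2/\delta)\log b .
$$
Finally, $(1-H)\log(\bar\rho/\ell)=\gamma(H,H')\log\bar\rho$, and $1-H'\le\gamma(H,H')$.
\end{proof}

\subsection{Large values of $k$}

\begin{proposition}\label{prop:large}
There are $\eta,c_1,K>0$, depending only on $\HH$, with the following property. If
$Q:=\log(2n/k)\le c_1\log n$ and $b=\lfloor n^{1/\lceil Q/\eta\rceil}\rfloor$, then
$b\ge b_0(\eta)$ and $\delta\le KQ/\log^2n$.
\end{proposition}

\begin{proof}
We choose $\eta$ small first. Then we choose $c_1$ so small that $b$ is as large as required in terms
of $\eta$. The constants $K$ in Steps 1 to 3 do not depend on $\eta$. Note that
$J\ge Q/\eta\ge(\log2)/\eta$.

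\emph{Step 1: two levels with close skeletons.} Since $\Ent(\pi_JS)\le\log(2n/b^J)$,
\eqref{eq:chain} with $j_0=0$ gives
$$
\sum_{j<J}(\log b-h_j+e_j)\le Q+2\eta J\le3\eta J .
$$
The terms are nonnegative, so at least half of them are at most $6\eta$. Among the corresponding
levels choose $j_1,j_2$ with $j_2-j_1\ge J/4$.

Let $j\in\{j_1,j_2\}$. The quantity $\log b-h_j$ is the mean relative entropy, with respect to the
uniform law, of the law of the child containing $S$ given its $(j+1)$-cell. So there is a
$(j+1)$-cell in which this relative entropy and the conditional probability that $(S,j)$ is not
regular are both at most $6\eta$. By Pinsker's inequality, a proportion at least
$1-6\eta-\sqrt{3\eta}\ge1-8\sqrt\eta$ of its children contain some $t\in A$ with $(t,j)$ regular.

In particular, the skeletons $z,z'$ of $x,y$ in this cell are $\theta$-regular and $\theta'$-regular
respectively. Put $\hat s_j=\max(s_j(\theta),s_j(\theta'))$. At the children just found,
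\eqref{eq:branch} gives $|z_i-z'_i|\le2e^{\hat s_j}M^{-\omega}\log b$. For large $b$, it follows
that $d(e^{-s}z,e^{-s}z')\le9\sqrt\eta$ for all $s\ge\hat s_j-1$. Together with (c) and
\eqref{eq:stab}, this yields
\begin{equation}\label{eq:close}
\big|\EE_{(s_j(\theta)-s,H)}f-\EE_{(s_j(\theta')-s,H')}f\big|\le K\sqrt\eta
\end{equation}
whenever $s\ge\hat s_j-1$ and $(f,s)$ occurs in (c) for both $\theta$ and $\theta'$.

\emph{Step 2: a first bound.} Put $u_j=s_j(\theta)-s_j(\theta')$ and
$\Delta=\max(|u_{j_1}|,|u_{j_2}|)$. Since $u_{j_1}-u_{j_2}=\delta(j_2-j_1)\log b$,
\begin{equation}\label{eq:delta}
\delta\le\frac{8\Delta}{J\log b}.
\end{equation}
Taking $f=f_*$ and $s=\hat s_j$ in \eqref{eq:close} gives $\chi(0)-\chi(-|u_j|)\le K\sqrt\eta$. Hence
$\Delta\le1/4$ if $\eta$ is small.

\emph{Step 3: amplification.} Let $r\ge0$ be the largest integer with $N_r\le M$ and
$\Delta\le2^{-r}/4$. By \eqref{eq:delta}, $\delta\log N_r\le6\eta\Delta$. Choose $H_0$ in the net
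within $1/b$ of $H$. For $j\in\{j_1,j_2\}$, choose $s\in b^{-1}\ZZ$ within $1/b$ of $s_j(\theta)$.

Since $2^r\le\log b$, we have $(1+\log N_r)/b\le2^{-r}/4$ for large $b$. Therefore
$(s_j(\theta)-s,H)$ and $(s_j(\theta')-s,H')$ both belong to the set $\Theta$ of
Proposition~\ref{prop:f}, and \eqref{eq:close} applies to $f_{r,H_0}$. The mean value theorem gives
$$
c_02^r|u_j|\le K\sqrt\eta+K_02^r\delta\log N_r\le K\sqrt\eta+6K_0\eta\,2^r\Delta .
$$
Taking the maximum over the two levels, we get $\Delta\le2^{-r}/8$ if $\eta$ is small. By maximality
of $r$, we must then have $N_{r+1}>M$. So $2^r\ge c\log b$ and $\Delta\le K/\log b$.

Now \eqref{eq:delta} gives $\delta\le K/(J\log^2b)$. It remains to note that $J\log b\ge\frac12\log n$
and $\log b\ge\log n/(2\lceil Q/\eta\rceil)$.
\end{proof}

\subsection{Proof of the upper bounds}

Consider item 1 of Theorem~\ref{thm:main}. For $n$ below a constant, the interval $\HH$ itself
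suffices. Otherwise, $\widehat I$ is honest. If $\log(2n/k)\le c_1\log n$, use
Proposition~\ref{prop:large}. If not, take $\eta=\beta/10$ and a fixed large $b$. Since
$\gamma(H,H')\le1-H_-$, Proposition~\ref{prop:poly} gives $\delta\le14\log b/(\beta\log n)$. In this
range, that is at most a constant times $\log(n/k)/\log^2n$.

For item 2, fix $\eta<\gamma/6$ and a large $b$. For large $n$, Proposition~\ref{prop:poly} shows that
any two points of \eqref{eq:IC} at distance $\delta\ge\eta$ satisfy
$\gamma-6\eta\le(1-H_-)/(1+\delta)$. Letting $\eta\to0$ gives
$\limsup L_n(k)\le(1-H_--\gamma)_+/\gamma$. The bound $H_+-H_-$ is trivial.

For item 1 of Theorem~\ref{thm:agree}, take $\HH=[H,H']$ and a small $\eta$. Under any coupling, both
continued paths lie in their invariant sets $G_\theta$ and $G_{\theta'}$ with probability at least
$1-4/n$. Proposition~\ref{prop:poly} then applies after any shift of one of them. \qed

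\section{Lower bounds and discussion}\label{sec:lower}

\subsection{From couplings to confidence intervals}

We take $C=1$. Any other known value is treated by rescaling.

\begin{lemma}\label{lem:red}
Suppose that samples $X,X'$ with Hurst parameters $H,H'$ and $\mu=0$ can be coupled so that
$\PP(\ag(X,X')\ge k)\ge p$. Let $p'<p$. In either scheme, for every honest interval $I$, there are a
level $\mu$ and a mechanism such that
$$
\PP(H\in I\text{ and }H'\in I)\ge p'-2\alpha
$$
when the true parameters are $(H',1,\mu)$. In particular, $L_n(k)\ge|H-H'|$ if $p>2\alpha$.
\end{lemma}

\begin{proof}
Let $Z$ be a shift attaining $\ag(X,X')$, and let $E=\{\ag(X,X')\ge k\}$. On $E$, there are data $D'$
that are admissible both for $X'$ and for $X+Z$. In the selection scheme, reveal the common values.
In the corruption scheme, split the at most $2m$ other sites into two sets of size at most $m$, and
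use $X'$ on one and $X+Z$ on the other. Put $D=D'-Z$ on $E$. Off $E$, put $D'=X'$ and $D=X$.

Let $\mu$ be independent and uniform on $[-R,R]$. By honesty, $H'\in I(D'+\mu)$ and $H\in I(D+\mu)$
each have probability at least $1-\alpha$. Given $Z$, the laws of $\mu$ and $\mu-Z$ are at total
variation distance $\min(1,|Z|/2R)$. So the laws of $D+\mu$ and $D'+\mu$ are at distance at most
$1-p+o(1)$ as $R\to\infty$. The inequality thus holds on average over $\mu$, hence for some $\mu$.
\end{proof}

From now on, paths are elements of the space $\RR^n$ modulo constants, whose dual is the space of
contrasts on the sites. Fix a smooth function $\psi:\RR\to[0,1]$ that vanishes outside $(0,1)$ and
equals $1$ on $[1/4,3/4]$. Put $\psi_{v,r}(t)=\psi((t-v)/r)$.

\subsection{Close Hurst parameters}

\begin{lemma}\label{lem:res}
Let $\Sigma$ be a nondegenerate covariance on a finite-dimensional space, let $\Xi$ be positive
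semidefinite, and let $\lambda\ge\frac12\tr(\Sigma^{-1}\Xi)$. A vector with law
$\mathcal N(0,\Sigma)$ can be turned into one with law $\mathcal N(0,\Sigma+\Xi)$ as follows. An
independent coin leaves it unchanged with probability $e^{-\lambda}$. Otherwise, a suitable random
element of the range of $\Xi$ is added to it.
\end{lemma}

\begin{proof}
The densities $\varphi_0$ and $\varphi_1$ of the two laws satisfy
$\varphi_1/\varphi_0\ge(\det\Sigma/\det(\Sigma+\Xi))^{1/2}\ge e^{-\lambda}$. So
$\varphi_1=e^{-\lambda}\varphi_0+(1-e^{-\lambda})\varphi_2$ for a probability density $\varphi_2$.
Modulo the range of $\Xi$, the densities $\varphi_0$ and $\varphi_1$ have the same image, and
therefore so does $\varphi_2$. When the coin asks for a change, resample from $\varphi_2$ conditioned
on the class of the vector.
\end{proof}

\begin{proposition}\label{prop:near}
Let $1\le k\le n/2$ and $H'-H=\delta=\varepsilon\log(n/k)/\log^2n$. If $\varepsilon>0$ is small enough
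in terms of $\HH$, the samples $X,X'$ can be coupled so that
$\PP(\ag(X,X')\ge k)\ge1-K\varepsilon$.
\end{proposition}

\begin{proof}
Note that $\delta\log n\le\varepsilon$. By \eqref{eq:spec} and Plancherel's identity,
$$
\Var\nu(X)=\int_0^\infty w(r)\int_\RR\nu(\psi_{v,r})^2\,dv\,dr,\qquad w(r)=c_Hn^{-2H}r^{2H-2},
$$
where $c_H$ is a smooth positive function of $H$. Let $w'$ be the weight of $X'$. Then
$w(r)/w'(r)=(\rho/r)^{2\delta}$ with $\rho=n(c_H/c_{H'})^{1/(2\delta)}\in[n/K,Kn]$. Let
$\Sigma,\Sigma',\Sigma^*$ be the covariances with weights $w$, $w'$ and $\max(w,w')$. We couple each of
$X$ and $X'$ with a vector $X^*$ of covariance $\Sigma^*$, and glue the two couplings along $X^*$. We
use the identity $\tr(\Sigma^{-1}g\otimes g)=\sup_\nu\nu(g)^2/\Var\nu(X)$.

\emph{Large scales.} The difference $\Sigma^*-\Sigma$ involves only $r>\rho$. For such $r$,
Lemma~\ref{lem:CM}.2 gives $\tr(\Sigma^{-1}\psi_{v,r}\otimes\psi_{v,r})\le K(n/r)^2$, and only a set
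of $v$ of measure at most $Kr$ contributes. Hence
$$
\tr\big(\Sigma^{-1}(\Sigma^*-\Sigma)\big)
\le K\int_\rho^\infty\big((r/\rho)^{2\delta}-1\big)(n/r)^{2-2H}\frac{dr}r\le K\delta .
$$
By Lemma~\ref{lem:res}, we can arrange that $X=X^*$ with probability at least $1-K\delta$.

\emph{Small scales.} The difference $\Sigma^*-\Sigma'$ involves only $r\le\rho$. By
Lemma~\ref{lem:CM}.1 for $r\ge1$ and Lemma~\ref{lem:CM}.3 for $r<1$,
$$
\tfrac12(w-w')(r)\,\tr(\Sigma'^{-1}\psi_{v,r}\otimes\psi_{v,r})\le\frac{g(r)}{r^2},\qquad
g(r):=K\big((\rho/r)^{2\delta}-1\big)\min(r,1)^{2\omega}.
$$
Group the pairs $(v,r)$ according to the set $P=(v,v+r)\cap\{0,\dots,n-1\}$. This writes
$\Sigma^*-\Sigma'$ as a finite sum of positive semidefinite terms $\Xi_P$. The range of $\Xi_P$
consists of paths that vanish outside $P$.

For nonempty $P$, let $\lambda_P$ be the mass of the group under the measure $g(r)r^{-2}dv\,dr$ on
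$\{r\le\rho\}$. Starting from $X'$, apply Lemma~\ref{lem:res} successively to each pair
$(\Xi_P,\lambda_P)$. This is allowed because the current covariance always dominates $\Sigma'$. We
obtain $X^*$, which equals $X'$ up to a constant on the set $A$ of sites covered by no changed group.
This set is a discrete random cutout in the sense of \cite{Man72}.

The coins are independent, so
$$
\PP(t\in A)=e^{-\Lambda(0)},\qquad\PP(s,t\in A)=e^{-2\Lambda(0)+\Lambda(|s-t|)},\qquad
\Lambda(u):=\int_0^\rho\frac{g(r)(r-u)_+}{r^2}\,dr .
$$
We have $g(r)\le K\delta\log(\rho/r)\min(r,1)^\omega$. Therefore, for integers $0\le u<n$,
$$
\Lambda(u)\le K\delta\log^2\frac{Kn}{1+u}\le K\varepsilon\log\frac{Kn}{1+u}.
$$
Now use the inequality $x^\zeta\le1+2\zeta\sqrt x$, valid for $x\ge1$ and $0\le\zeta\le1/2$, and
average over $s$ and $t$. This gives $\EE|A|^2\le(1+K\varepsilon)(\EE|A|)^2$. By Chebyshev's
inequality, $|A|\ge\frac34ne^{-\Lambda(0)}$ with probability at least $1-K\varepsilon$. For small
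$\varepsilon$ we have $\Lambda(0)\le K\delta\log^2n\le\frac12\log(n/k)$. Then
$\frac34ne^{-\Lambda(0)}\ge\frac34\sqrt{nk}\ge k$.
\end{proof}

Take $H=H_-$ and choose $\varepsilon$ so small that $H'\in\HH$ and $1-K\varepsilon>2\alpha$.
Lemma~\ref{lem:red} then gives the lower bound in item 1 of Theorem~\ref{thm:main}.

\subsection{Distant Hurst parameters}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:agree}]
Here constants may depend on $H$ and $H'$. Put $\delta=H'-H$ and
$\ell=\lfloor n^{\delta/(1+\delta)}\rfloor$, and fix a small $\eta>0$. Take $\lfloor n/\ell\rfloor$
disjoint blocks $I$ of $\ell$ consecutive sites. Let $\psi_I=\psi_{v,\ell}$, where $v$ is the first
site of $I$. For large $n$, $\psi_I=1$ at $\ell/3$ or more sites of $I$, which form the \emph{core}
of $I$.

\emph{Step 1: independent components.} Multiply both paths by the same large constant times $n^H$.
By Lemma~\ref{lem:CM}.3, we then have $\Var\nu(X)\ge\sum_t\nu(\{t\})^2$. An increment of $X'$ over a
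time $\ell$ now has standard deviation of order $n^H(\ell/n)^{H'}\asymp\ell^{H-1}$. Apply
Lemma~\ref{lem:CM}.1 to linear combinations of the $\psi_I$, whose supports are disjoint. This gives
$\Var\nu(X')\ge h^2\sum_I\nu(\psi_I)^2$ with $h=c\ell^{H-1}$ and $c\le1$. So, in law and modulo
constants,
$$
X=X^\circ+\zeta,\qquad X'=X'^\circ+h\sum_I\xi_I\psi_I .
$$
Here $X^\circ$ and $X'^\circ$ are Gaussian, the $\zeta_t$ are independent standard normal variables
independent of $X^\circ$, and the $\xi_I$ are independent standard normal variables independent of
$X'^\circ$.

\emph{Step 2: choice of the shift.} Take $X^\circ$ and $X'^\circ$ independent, and fix a
representative $D$ of $X^\circ-X'^\circ$. For $z\in\ZZ$, let $N_I(z)$ be the number of core sites of
$I$ with $D_t\in[z,z+1)$. We claim that, with probability tending to one,
\begin{equation}\label{eq:bins}
\#\{\lfloor D_t\rfloor:t<n\}\le n^{H+\eta}\qquad\text{and}\qquad\max_{I,z}hN_I(z)\le n^\eta .
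\end{equation}
To see this, add independent $\zeta$ and $\xi$. With probability tending to one, all $|\zeta_t|$, all
$|\xi_I|$ and the oscillations of $X'$ on all blocks are at most $\log n$. By \eqref{eq:osc}, we may
also assume that the oscillations of $X$ and $X'$ over all sites are at most $n^H\log n$. This gives
the first bound. Moreover, the values of $X$ at the sites counted by $N_I(z)$ then lie in an interval
of length $10\log n$. So the second bound follows from Lemma~\ref{lem:occ} with $N=\ell$,
$V=\ell^{1-H}n^\eta$ and $p=\lceil\log n\rceil$.

Since $\sum_{I,z}N_I(z)\ge n/6$, on the event \eqref{eq:bins} there is a $z$, depending only on $D$,
such that
\begin{equation}\label{eq:z}
\sum_I\min(1,hN_I(z))\ge\tfrac16hn^{1-H-2\eta}\ge c\,n^{\gamma(H,H')-2\eta}.
\end{equation}

\emph{Step 3: exact coincidences.} Given $X^\circ$ and $X'^\circ$, we now couple $\zeta$ and $\xi$,
independently in the different blocks. Let $\varphi$ be the standard normal density. Consider a site
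$t$ counted by $N_I(z)$, and put $d_t=D_t-z\in[0,1)$. The standard normal law is a mixture in which
the uniform law on $[-d_t-h,-d_t+h]$ has weight $2h\varphi(2)$. Draw these $\zeta_t$ independently
from their mixtures, and \emph{mark} $t$ when the uniform component is used. Draw all other $\zeta_t$
independently from the standard normal law.

The block $I$ contains a marked site with probability $p_I=1-(1-2h\varphi(2))^{N_I(z)}$. If it does,
declare a \emph{success} with probability $2\varphi(1)$. In case of success, put
$\xi_I=(\zeta_t+d_t)/h$, where $t$ is the first marked site. This value is uniform on $[-1,1]$, so it
contributes the subdensity $p_I\varphi(1)\mathbf 1_{[-1,1]}\le\varphi$ to the law of $\xi_I$. If there
is no success, draw $\xi_I$ from the normalized remainder of $\varphi$.

Given $X^\circ$ and $X'^\circ$, each of the vectors $\zeta$ and $\xi$ is standard normal. So $X$ and
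$X'$ have the required laws. Each success gives a site where $X_t-X'_t=D_t+\zeta_t-h\xi_I=z$. The
successes are conditionally independent and have probabilities at least $c\min(1,hN_I(z))$. By
\eqref{eq:z} and Chebyshev's inequality, $\ag(X,X')\ge n^{\gamma(H,H')-3\eta}$ with probability
tending to one.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, suppose that $\gamma<1-H_-$. Take $H=H_-$ and
$H'=H_-+\delta$ with $0<\delta<\min\{H_+-H_-,(1-H_--\gamma)/\gamma\}$. Then $\gamma<\gamma(H,H')$.
Theorem~\ref{thm:agree} and Lemma~\ref{lem:red} give $L_n(k)\ge\delta$ for large $n$. \qed

\subsection{Discussion}

Theorem~\ref{thm:main} concerns the worst value of $H$. The same arguments give the threshold at each
value. Indeed,
$$
\gamma^*(H):=\sup_{H'\in\HH\setminus\{H\}}\gamma(H\wedge H',H\vee H')
=\frac{1-H_-}{1-H_-+H}<\frac1{1+H}.
$$
Let $k=n^{\gamma+o(1)}$ with $\gamma>\gamma^*(H)$, and take $\eta$ small. Comparing each compatible
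regular path with the true one in Proposition~\ref{prop:poly} shows that $\widehat I$ has length
$O(1/\log n)$ with probability at least $1-2/n$. If $\gamma<\gamma^*(H)$, Theorem~\ref{thm:agree} and
Lemma~\ref{lem:red} show that no honest interval shrinks to $H$ uniformly over levels and mechanisms.
For a Brownian path, $n^{2/3}$ adversarially chosen observations are thus enough, for any compact
range $\HH$ containing $1/2$.

Several points are left open.
\begin{itemize}
\item The constants depend on $\HH$. Unlike \cite{BC09}, we do not treat the whole range $(0,1)$ at
once.
\item At the critical exponent $\gamma=1-H_-$, the length tends to zero, but we do not determine its
order.
\item The lower bounds use the fact that the level $\mu$ is unknown. They do not use the fact that
the scale is unknown.
\item The definition \eqref{eq:IC} involves a search over paths, and the functions $f_{r,H_0}$ involve
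Lipschitz extensions. We do not know whether the optimal length can be attained in polynomial time.
\end{itemize}

\appendix

\section{Construction of the scale functional}\label{sec:app}

We prove Proposition~\ref{prop:f}. Fix $r$ and $H_0$. Let $p=\lceil4/\omega\rceil$, and let
$\lambda\ge2$ be an integer to be chosen in terms of $\HH$. Until $\lambda$ is chosen, the constants
$c$ and $K$ do not depend on it. Put $N_0=2$ and
$$
\lambda_i=2^i\lambda,\qquad R_i=N_i\lambda_i^p,\qquad M_i=R_i\lambda_i^p,\qquad N_{i+1}=N_iM_i .
$$
Since $\log N_{i+1}=2\log N_i+2p\log\lambda_i$, we have $2^i\log2\le\log N_i\le K2^i\log\lambda$.
Choose $c_0$ and $K_0$ such that $2c_0\le\chi'\le K_0-c_0$ on $[-1,1]$. Put $L_0=2$ and
$$
\tau_i=K_02^{i-r}+1/\lambda_i,\qquad L_{i+1}=(1+1/\lambda_i)L_i+2\tau_i .
$$
For $i\le r$, we have $L_i\le L:=e(2K_0+4)$. Finally, let
$$
\Theta_i=\{(\sigma,H)\in\RR\times\HH:|\sigma|+|H-H_0|\log N_i\le2^{-r}\}.
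$$

For $i\le r$, we construct by induction an invariant $L_i$-Lipschitz function $f_i$ on $\RR^{N_i}$
whose mean $F_i(\sigma,H)$ vanishes at $(0,H_0)$ and satisfies
\begin{equation}\label{eq:ind}
c_0(2^i+1)\le\partial_\sigma F_i\le K_02^i-c_0,\qquad|\partial_HF_i|\le K_02^i\log N_i
\qquad\text{on }\Theta_i .
\end{equation}
Then $f_{r,H_0}=f_r$ has the required properties. We start with $f_0=f_*-\chi(0)$. Suppose that $f_i$
has been built for some $i<r$. Since $d\le1$ and $f_i$ is centered, $|f_i|\le L$. By \eqref{eq:ind},
$|F_i|\le K_02^{i-r}$ on $\Theta_i$.

\medskip
\noindent{\bf Doubling.} Partition the $N_{i+1}$ sites into $M_i$ consecutive windows $W$ of length
$N_i$. Partition them also into $M_i$ progressions $P$ of step $M_i$. Put
$$
g(x)=\frac1{M_i}\sum_Wf_i(x|_W)+\frac1{M_i}\sum_Pf_i(M_i^{-H_0}x|_P).
$$
By self-similarity,
\begin{equation}\label{eq:g}
\EE_{(\sigma,H)}g=F_i(\sigma,H)+F_i\big(\sigma+(H-H_0)\log M_i,H\big).
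\end{equation}
If $(\sigma,H)\in\Theta_{i+1}$, both arguments belong to $\Theta_i$.

\medskip
\noindent{\bf A good set.} Group the windows into consecutive blocks of $R_i$ sites. Let
$\mathcal G$ be the invariant set of paths $x$ such that, on every block, $\osc x\le\lambda_iR_i^{H_0}$
and the average of $f_i(x|_W)$ over the $\lambda_i^p$ windows has modulus at most $\tau_i$. For
$\theta\in\Theta_{i+1}$ we have $a_\theta(R_i)\le eR_i^{H_0}$. So \eqref{eq:osc} and
Proposition~\ref{prop:dec}.1, with $U=\lambda_i^p$ and $\tau=1/\lambda_i$, give
\begin{equation}\label{eq:bad}
\PP_\theta(\mathcal G^c)\le KN_{i+1}e^{-c\lambda_i^2}.
\end{equation}
For large $\lambda$, this is less than $1$ for all $i$.

\medskip
\noindent{\bf The Lipschitz constant on the good set.} Let $x,y\in\mathcal G$ and $D=x-y$. For a block
$B$, let $d_B$ and $d'_B$ be the averages over $B$ of $\min(1,|D_t|)$ and of
$\min(1,M_i^{-H_0}|D_t|)$. Let $v_B$ be the modulus of the average of $f_i(x|_W)-f_i(y|_W)$ over the
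windows of $B$. Then $|g(x)-g(y)|$ is at most the average over the blocks of $v_B+L_id'_B$. Moreover,
$$
d'_B\le d_B,\qquad v_B\le\min(L_id_B,2\tau_i).
$$
There are two cases.
\begin{itemize}
\item If $|D_t|\ge1$ throughout $B$, then $d_B=1$, and $v_B+L_id'_B\le(2\tau_i+L_i)d_B$.
\item Otherwise, the oscillation bounds give $|D_t|\le3\lambda_iR_i^{H_0}$ throughout $B$. Hence
$$
d'_B\le3\lambda_i(R_i/M_i)^{H_0}d_B\le3\lambda_i^{-3}d_B\le d_B/\lambda_i ,
$$
and $v_B+L_id'_B\le(1+1/\lambda_i)L_id_B$.
\end{itemize}
So $g$ is $L_{i+1}$-Lipschitz on $\mathcal G$.

\medskip
\noindent{\bf Extension.} Following \cite{McS34}, put
$$
\tilde g(x)=\inf_{y\in\mathcal G}\{g(y)+L_{i+1}d(x,y)\},\qquad
f_{i+1}=\tilde g-\EE_{(0,H_0)}\tilde g .
$$
The function $\tilde g$ is invariant and $L_{i+1}$-Lipschitz. It equals $g$ on $\mathcal G$, and
$|\tilde g-g|\le5L$ everywhere.

It remains to bound the derivatives of $\EE_\theta(\tilde g-g)$. Write $N=N_{i+1}$, and let $\Gamma_H$
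be the covariance matrix of the $N-1$ unit increments of $B_H$. Lemma~\ref{lem:CM}.3 gives
$\|\Gamma_H^{-1}\|\le KN^2$. The entries of $\partial_H\Gamma_H$ are at most $KN^2$ in modulus. So the
scores of the increments with respect to $\sigma$ and $H$ have $L^2$-norms at most $KN^5$. By the
Cauchy--Schwarz inequality and \eqref{eq:bad}, both partial derivatives of $\EE_\theta(\tilde g-g)$
are bounded on $\Theta_{i+1}$ by
$$
KN_{i+1}^6e^{-c\lambda_i^2}\le K\exp\big(K2^i\log\lambda-c4^i\lambda^2\big).
$$
We now fix $\lambda$ so large that this is at most $c_0$ for all $i$. The choice depends only on
$\HH$. Differentiating \eqref{eq:g} gives, on $\Theta_{i+1}$,
\begin{gather*}
2c_0(2^i+1)-c_0\le\partial_\sigma F_{i+1}\le2(K_02^i-c_0)+c_0,\\
|\partial_HF_{i+1}|\le K_02^{i+1}\log N_i+K_02^i\log M_i+c_0\le K_02^{i+1}\log N_{i+1}.
\end{gather*}
This is \eqref{eq:ind} at stage $i+1$. \qed

\end{document}
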